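# Passive learning in linear robust adaptive model predictive control: Self-excitation and the price of a moving window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust adaptive model predictive control (MPC) scheme of Köhler et al. bounds the unknown parameters by a hypercube computed from a moving data window. Its cost uses a least mean squares (LMS) estimate projected onto this hypercube. The side length $\eta_t$ is only known not to increase. We study how far this guarantee can be improved when all entries of $A$ and $B$ are unknown. We assume that $B$ has full column rank on the prior set, that the terminal condition holds strictly, and that the disturbances are i.i.d. with a density bounded above and away from zero on a known box.

The scheme contains no probing signal, but we show that the projected LMS estimate excites the plant. For almost every plant, $\mathbb E\eta_t$ decays polynomially with any sufficiently long fixed window, and as $O(t^{-1/2})$ if no data are discarded.

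For disturbances that are small relative to the constraints, we then prove lower bounds for almost every plant and *every* point estimate in the hypercube. The exponent $1/2$ cannot be improved. With a fixed window and $n$ states, the exponent is at most $\min\{1/4,1/(n+2)\}$. For scalar plants and windows of length of order $t^\gamma$, the best exponent is exactly $(1+\gamma)/4$, and the LMS estimate attains it.

## I. Introduction

### Motivation

Robust adaptive MPC tightens its constraints according to the size of a parameter set, so its conservatism depends on how fast this set shrinks. In [1], the set is a hypercube with side length $\eta_t$, updated from a window of fixed length. The analysis there gives constraint satisfaction, finite-gain stability and $\eta_{t+1}\le\eta_t$.

There is a reason to expect no more. Near the origin the MPC acts as a linear feedback $u=Kx$. Under a fixed feedback, the models $[A\ \ B]$ and $[A-WK\ \ B+W]$ generate the same data for every $W$. We ask whether the scheme nevertheless learns, whether another point estimate could learn faster, and how much the moving window costs.

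### Related work

The combination of set membership and LMS estimation in [1] goes back to [2]. Membership sets converge under persistent excitation and tight disturbance bounds [3]. Lu, Cannon and Koksal-Rivet [4] extended this to moving windows and sets of fixed complexity. Closest to our question is the work of Lu and Cannon [5]. They prove convergence under linear feedback if the parameters are determined by $A+BK$, which fails here, and otherwise inject noise. Other schemes add a probing signal [6] or plan their exploration [7].

Under persistent excitation, the exact membership set shrinks at the rate $\tilde O(1/t)$ [8], and the order $1/t$ is optimal [9]. The rates of cheaper approximations are noted as unknown in [8]. The convergence result for the data selection method in [10] also assumes persistent excitation.

Certainty-equivalent control can converge to a wrong feedback [11]. With Gaussian noise and unknown $(A,B)$, the optimal regret is of order $\sqrt T$ [12], whereas tight noise bounds allow logarithmic regret in linear contextual bandits [13]. The idea that a fluctuating estimate can replace deliberate exploration underlies Thompson sampling [14] and the limited-memory estimates of Keskin and Zeevi [15].

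### Contribution

We prove that the scheme in [1] excites itself. When the hypercube is small, the constant-gain LMS step overshoots it, and the projection sends the estimate to a vertex selected by the disturbances. The feedback gain therefore fluctuates by an amount of order $\eta_t$, which suffices for identification.

Say that the exponent $\beta$ is attained if $\mathbb E\eta_t^2=O(t^{-2\beta})$. Under Assumptions 1 and 2, we obtain the following for almost every plant with $n$ states and $p$ parameters.

| Window | Attained by LMS (Theorem 2) | Limit for every point estimate (Theorem 3) |
|---|---|---|
| All data | $1/2$ | $1/2$ |
| Length of order $t^\gamma$, scalar plant | $(1+\gamma)/4$ | $(1+\gamma)/4$ |
| Fixed length, $n\ge2$ | $1/(4p)$ | $1/(n+2)$ |

In the middle column, fixed windows must be sufficiently long. The last column holds for sufficiently small disturbances. In that regime, the accumulated squared input error of the scheme is of order $\log T$ with all data. With a sufficiently long fixed window, its growth exponent is at least $\max\{1/2,n/(n+2)\}$.

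To our knowledge, these are the first consistency results and sharp rates for set membership MPC with fully unknown $(A,B)$ and no assumed or enforced excitation.

### Outline

Section II recalls the scheme. Section III proves self-excitation and the rates, and Section IV proves the lower bounds. Section V gives an example and Section VI concludes.

### Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. The largest absolute entry is $\|\cdot\|_\infty$, and diameters refer to this norm. The unit vectors are $e_i$. Vectors $y\in\mathbb R^{n+m}$ are split as $(y_x,y_u)$. The positive constants $c,C$ may change from line to line. They depend on the problem data, including $\theta^*$, but not on time or on the current hypercube.

## II. Problem setup and control scheme

### A. Setup

The plant is
$$x_{t+1}=\theta^*z_t+d_t,\qquad z_t=(x_t,u_t)\in\mathbb R^{n+m}.$$
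All $p=n(n+m)$ entries of $\theta^*=[A^*\ B^*]$ are unknown. The constraint set is a compact polytope $\mathcal Z=\{z\mid F_jz\le1\ \forall j\}$. We denote by $\mathcal F_t$ the history up to the choice of $u_t$, so $d_t$ is independent of $\mathcal F_t$.

**Assumption 1.** The $d_t$ are i.i.d. on the known box $\mathbb D=[-\delta,\delta]^n$, where their density lies between two positive constants. A known hypercube $\Theta_0$ with center $\bar\theta_0$ and side length $\eta_0>0$ contains $\theta^*$. For every $[A\ B]\in\Theta_0$, the matrix $B$ has full column rank.

### B. Parameter estimation

Sample $s$ defines the non-falsified set $\Delta_s=\{\theta\mid x_{s+1}-\theta z_s\in\mathbb D\}$. For $M\in\mathbb N$ and $\gamma\in[0,1]$, the window at time $t\ge1$ is
$$W_t=\{s\ge0\mid t-M_t\le s<t\},\qquad M_t=M+\lfloor t^\gamma\rfloor .$$
The fixed window of [1] is the case $\gamma=0$, and $\gamma=1$ keeps all data.

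Let $\Theta_0^M=\Theta_0$ and $\Theta_t^M=\Theta_{t-1}\cap\bigcap_{s\in W_t}\Delta_s$. The update [1, Alg. 1, Lemma 1] returns a hypercube $\Theta_t$, with center $\bar\theta_t$ and side length $\eta_t$, such that
$$\theta^*\in\Theta_t^M\subseteq\Theta_t\subseteq\Theta_{t-1},\qquad \eta_t=\operatorname{diam}\Theta_t^M. \tag{1}$$
We use no other property of this update. If $\Delta_t\supseteq\Theta_t$, then $W_{t+1}\subseteq W_t\cup\{t\}$ gives $\Theta^M_{t+1}\supseteq\Theta_t^M$. Hence
$$\Delta_t\supseteq\Theta_t\quad\Longrightarrow\quad\Theta_{t+1}=\Theta_t. \tag{2}$$

All these sets are Cartesian products over the rows of $\theta$. If $y^\top$ is row $i$ of $\theta^*-\theta$, then $\Delta_s$ imposes $|d_{s,i}+y^\top z_s|\le\delta$. In particular, for either sign,
$$\theta\in\Delta_s,\quad \pm d_{s,i}\ge\delta-h\quad\Longrightarrow\quad\pm y^\top z_s\le h. \tag{3}$$

The LMS estimate starts at $\hat\theta_0\in\Theta_0$ and follows
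$$\hat\theta_{t+1}=\Pi_{\Theta_{t+1}}\big(\hat\theta_t+\mu\tilde x_tz_t^\top\big),\qquad\tilde x_t=x_{t+1}-\hat\theta_tz_t, \tag{4}$$
where the Euclidean projection $\Pi$ clips each entry.

### C. Robust adaptive MPC

Fix a feedback $K_0$ and a compact polytope $\mathcal P=\{x\mid H_ix\le1\ \forall i\}$. With $Z_0=[I;K_0]$, define
$$\rho_\theta=\max_{i,\,x\in\mathcal P}H_i\theta Z_0x,\qquad w(z)=\max_{i,\,\|E\|_\infty\le1/2}H_iEz,\qquad L_{\mathbb B}=\max_{x\in\mathcal P}w(Z_0x),$$
$$\bar d=\max_{i,\,d\in\mathbb D}H_id,\qquad c_j=\max_{x\in\mathcal P}F_jZ_0x,\qquad c_{\max}=\max_jc_j .$$

Given $v=(v_0,\dots,v_{N-1})$, let $\hat z_k$ and $\bar z_k$ be the predictions from $x_t$ under $u_k=K_0x_k+v_k$, using the models $\hat\theta_t$ and $\bar\theta_t$ respectively. The scheme minimizes
$$J(x_t,v,\hat\theta_t)=\sum_{k=0}^{N-1}\big(\|\hat x_k\|_Q^2+\|\hat u_k\|_R^2\big)+\|\hat x_N\|_P^2$$
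subject to $\alpha_0=0$ and, for all $i,j$ and $k<N$,
$$\begin{gathered}\alpha_{k+1}\ge(\rho_{\bar\theta_t}+\eta_tL_{\mathbb B})\alpha_k+\bar d+\eta_tw(\bar z_k),\\ F_j\bar z_k+c_j\alpha_k\le1,\qquad c_{\max}(\alpha_N+H_i\bar x_N)\le1 .\end{gathered} \tag{5}$$
It then applies $u_t=K_0x_t+v_0$.

**Assumption 2.** The matrices $Q,R,P$ are positive definite, and
$$(\theta Z_0)^\top P\,\theta Z_0+Q+K_0^\top RK_0\preceq P\qquad\forall\theta\in\Theta_0.$$
With $\rho_0=\rho_{\bar\theta_0}+\eta_0L_{\mathbb B}$, we have $\rho_0+c_{\max}\bar d<1$. Furthermore, $0<\mu\max_{z\in\mathcal Z}\|z\|^2<1$, and (5) is feasible at $t=0$.

These are the design conditions of [1], with the terminal inequality made strict. Assumptions 1 and 2 hold throughout. We use the following facts from [1, proofs of Prop. 3 and Thm. 1], which do not depend on the point estimate:

- $\rho_{\bar\theta_t}+\eta_tL_{\mathbb B}\le\rho_0$ and $z_t\in\mathcal Z$ for all $t$.
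- If $v$ is optimal at time $t$, then $(v_1,\dots,v_{N-1},0)$ is feasible at time $t+1$.

## III. Self-excitation and convergence rates

### A. The closed loop near the origin

For $\theta=[A\ B]$, let $P_k(\theta)$ be the Riccati iterates with weights $Q,R$ and $P_0=P$. Without constraints, the MPC feedback is
$$K(\theta)=-(R+B^\top P_{N-1}B)^{-1}B^\top P_{N-1}A. \tag{6}$$
This map is real analytic on all of $\mathbb R^{n\times(n+m)}$. Write $Z(\theta)=[I;K(\theta)]$, $A_c(\theta)=\theta Z(\theta)$ and $K^*=K(\theta^*)$. Rearranging (6) gives
$$RK(\theta)=-B^\top P_{N-1}A_c(\theta). \tag{7}$$

For $\theta\in\Theta_0$, Assumption 2 gives $P_1\preceq P_0$. Monotonicity of the Riccati map then yields
$$Q\preceq P_N\preceq P_{N-1}\preceq P,\qquad A_c^\top P_NA_c\preceq P_N-Q. \tag{8}$$
Thus $A_c(\theta)^k\to0$ geometrically, uniformly on $\Theta_0$.

**Lemma 1.** There are a ball $\mathcal B=\{x\mid\|x\|\le r\}$, $r>0$, and $L_1\in\mathbb N$ with the following properties.

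(a) If $x_t\in\mathcal B$, then $u_t=K(\hat\theta_t)x_t$, and the conditional density of $x_{t+1}$ is at least $c$ on $\mathcal B$. If also $x_{t+1}\in\mathcal B$, then $\|d_t\|_\infty\le\delta/2$ and $\Theta_{t+1}=\Theta_t$.

(b) Given $\mathcal F_t$, with probability at least $c$ we have $x_{t+L_1}\in\mathcal B$ and $\|d_s\|_\infty\le\delta/2$ for $t\le s<t+L_1$.

*Proof.* **Part I.** For $x_t=0$ and $v=0$, we can take $\alpha_k\le\bar d/(1-\rho_0)<1/c_{\max}$. The second line of (5) then holds with a uniform margin. The unconstrained minimizer satisfies $\|v\|\le C\|x_t\|$, so it is feasible whenever $\|x_t\|\le r_0$, for some $r_0>0$.

Choose $r\le r_0$ such that $\|x^+-\theta Z(\hat\theta)x\|_\infty\le\delta/2$ for all $x,x^+\in\mathcal B$ and $\theta,\hat\theta\in\Theta_0$. Assumption 1 and (2) give (a).

**Part II.** Feasible sequences $v$ are uniformly bounded because $\bar z_k\in\mathcal Z$, and $J$ is Lipschitz on bounded sets. By Assumption 2, the shifted sequence $v^+$ satisfies $J(\hat\theta_tz_t,v^+,\hat\theta_t)\le V_t-\|x_t\|_Q^2$, where $V_t$ is the optimal value. Hence $0\le V_t\le C$ and
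$$V_{t+1}\le V_t-\|x_t\|_Q^2+C\big(\|\tilde x_t\|+\|\hat\theta_{t+1}-\hat\theta_t\|\big). \tag{9}$$

The projection in (4) is nonexpansive and the hypercubes are nested, so
$$\|\hat\theta_{t+1}-\hat\theta_t\|\le C\|\tilde x_t\|+\sqrt p\,(\eta_t-\eta_{t+1}).$$
Expanding the square as in [2], and using $\mu\|z_t\|^2\le1$, also gives
$$\|\theta^*-\hat\theta_{t+1}\|^2\le\|\theta^*-\hat\theta_t\|^2+\mu\big(\|d_t\|^2-\|\tilde x_t-d_t\|^2\big).$$

Suppose that $\|d_s\|\le\min\{\delta/2,L_1^{-1/2}\}$ for the $L_1$ steps starting at $t$, an event of fixed positive probability. Summing over these steps gives $\sum\|\tilde x_s\|^2\le C$. Then (9) and the Cauchy–Schwarz inequality give $\sum\|x_s\|^2\le C\sqrt{L_1}$, with $C$ independent of $L_1$. For large $L_1$, one of these states lies in $\mathcal B$. From the first such time, (a) keeps the state in $\mathcal B$ until $t+L_1$ with probability at least $c$. ∎

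### B. Self-excitation

The next lemma shows that every direction is excited as long as the hypercube has positive size. Its proof uses the deterministic control model of a Markov chain [16, Ch. 7], and analytic continuation of orbits as in nonlinear controllability [17].

**Lemma 2.** For every $\epsilon>0$ there are $L_\epsilon\in\mathbb N$ and $c_\epsilon>0$ such that, for every unit vector $y$ and on the event $\{x_t\in\mathcal B,\ \eta_t\ge\epsilon\}$,
$$\mathbb P\big(|y^\top z_s|\ge c_\epsilon\text{ for some }s\in[t,t+L_\epsilon]\ \big|\ \mathcal F_t\big)\ge c_\epsilon .$$

*Proof.* While the state remains in $\mathcal B$, the hypercube $\Theta$ is constant. The pair of state and estimate then evolves by
$$(x,\theta)\mapsto\Big(x^+,\ \Pi_\Theta\big(\theta+\mu(x^+-A_c(\theta)x)(Z(\theta)x)^\top\big)\Big). \tag{10}$$
Regard $x^+\in\mathcal B$ as an input. We claim that, for every hypercube $\Theta\subseteq\Theta_0$ of positive size and every initial pair, some reachable pair satisfies $y^\top Z(\theta)x\ne0$.

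Suppose not. Let $\mathcal S$ be the closure of the reachable set. It is invariant under (10), and $y^\top Z(\theta)x=0$ on it. The set $\mathcal S_0=\{\theta\mid(0,\theta)\in\mathcal S\}$ is nonempty, since the input $0$ is allowed.

**Part I. Moves within $\mathcal S_0$.** The input $x$ takes $(0,\theta)$ to $(x,\theta)$. Therefore $y^\top Z(\theta)=0$ on $\mathcal S_0$. Define
$$\Phi_{e,x}(\theta)=\theta+e\,(Z(\theta)x)^\top,\qquad e,x\in\mathbb R^n.$$
The next input $x'=A_c(\theta)x+e/\mu$ leads to $(x',\theta')$ with $\theta'=\Pi_\Theta\Phi_{e,x}(\theta)$. The further inputs $A_c(\theta')^kx'$, $k\ge1$, leave $\theta'$ unchanged and converge to zero. By (8), all these inputs lie in $\mathcal B$ if $e$ and $x$ are small. Hence $\Pi_\Theta\Phi_{e,x}$ maps $\mathcal S_0$ into itself for all small $e,x$.

**Part II. An interior point.** Take $e$ and $x$ to be small multiples of $e_i$ and $e_j$. In the block $A$, this move changes only the entry $(i,j)$, in either direction. Hence $\mathcal S_0$ contains a point at which $A$ is invertible and all entries of $A$ are interior to their intervals.

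At such a point, $K(\theta)$ has full row rank by (6) and Assumption 1. We can therefore choose a small $x$ for which $Z(\theta)x$ has no zero entry. If an entry in row $i$ of $B$ is at an endpoint, a small multiple $e$ of $e_i$ moves it inward. Interior entries stay interior, and $A$ stays invertible. Repeating this yields $\theta^\circ\in\mathcal S_0\cap\operatorname{int}\Theta$ with $K(\theta^\circ)$ of full row rank.

**Part III. Analytic continuation.** For each $k$, the expression
$$y^\top Z\big(\Phi_{e^k,x^k}\circ\dots\circ\Phi_{e^1,x^1}(\theta^\circ)\big)$$
is analytic in $(e^1,x^1,\dots,e^k,x^k)\in\mathbb R^{2nk}$. It vanishes near zero, where the projection is inactive, so it vanishes identically.

Thus $y^\top Z=0$ on the closure $\mathcal O$ of the orbit of $\theta^\circ$ under *all* maps $\Phi_{e,x}$, without projection. The set $\mathcal O$ is invariant under these maps. Let $\theta\in\mathcal O$ have minimal norm. Minimality gives $e^\top\theta Z(\theta)x=0$ for all $e,x$, that is, $A_c(\theta)=0$. By (7), $K(\theta)=0$, and so $y_x=0$. Now $y_u^\top K(\theta^\circ)=0$ forces $y_u=0$. This contradiction proves the claim.

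**Part IV. Uniformity.** The tuples $(x,\theta,\Theta,y)$ with side length at least $\epsilon$ form a compact set. For each tuple, the claim provides a finite input sequence. By continuity, the final value of $|y^\top z|$ stays bounded away from zero for all nearby tuples and input sequences. A finite subcover and the density bound in Lemma 1(a) complete the proof. ∎

Combining Lemma 2 with the usual argument for tight disturbances [3], [4], [8] gives consistency.

**Theorem 1.** For every $\theta^*\in\Theta_0$ and $\epsilon>0$ there is $M_\epsilon$ such that $\mathbb P(\eta_t>\epsilon)$ decays exponentially whenever $\gamma>0$ or $M\ge M_\epsilon$. In particular, if $\gamma>0$, then $\eta_t\to0$ and $\hat\theta_t\to\theta^*$ almost surely.

*Proof.* Let $Y$ be a finite net of the unit sphere with mesh $c_\epsilon/(2\max_{\mathcal Z}\|z\|)$, and let $h=\min\{\delta,\epsilon c_\epsilon/4\}$. Assign consecutive time slots of length $L_1+L_\epsilon+1$ to the vectors $y'\in Y$, and let $M_\epsilon$ be their total length.

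Call a slot successful if, during it, the side length is at most $\epsilon$, or some sample $s$ satisfies
$$\pm y'^\top z_s\ge c_\epsilon\quad\text{and}\quad\pm d_{s,i}\ge\delta-h\ \text{ for all }i,$$
with a common sign. By Lemmas 1(b) and 2, each slot has a conditional success probability bounded away from zero.

Suppose that every slot contains such a sample and that one window covers all slots. Let $y\ne0$ be a row error that these samples do not falsify. Choosing $y'$ closest to $y/\|y\|$, we get $c_\epsilon\|y\|/2\le h$ from (3). Thus $\|y\|\le\epsilon/2$, and the side length is at most $\epsilon$ by (1).

Once $M_t\ge M_\epsilon$, each period of $M_\epsilon$ steps therefore reaches this level with a fixed positive conditional probability. The result follows since $\eta_t$ is nonincreasing. ∎

### C. Convergence rates

Let $K'(\theta)[E]$ be the derivative of $K$ in the direction $E$. We call $\theta\in\operatorname{int}\Theta_0$ *regular* if

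1. no entry of $K(\theta)$ is zero, and
2. for every $\varsigma\in\{\pm1\}^{n+m}$, the matrices $K'(\theta)[e_i\varsigma^\top]$, $i=1,\dots,n$, have no common nonzero left null vector.

Almost every $\theta\in\Theta_0$ is regular. Indeed, each of these finitely many conditions asks that an analytic function, an entry or a Gram determinant, be nonzero. At $A=0$ and $B$ of full column rank, (6) gives $K'[E_A\ \ E_B]=DE_A$ with $D$ of full row rank. Hence none of these functions vanishes identically, and their zero sets have measure zero.

To describe excitation at the scale of $\Theta_t$, define
$$\Lambda_tz=\big(x,\ (u-K(\bar\theta_t)x)/\eta_t\big).$$
For regular $\theta^*$, almost surely $\theta^*$ is interior to every $\Delta_s$ and hence to every $\Theta_t$. In particular, $\eta_t>0$.

**Lemma 3.** Let $\theta^*$ be regular. There is a basis $\zeta_1,\dots,\zeta_{n+m}$ of $\mathbb R^{n+m}$ with the following property. For every $\epsilon>0$ there are $\bar\eta,\kappa,q\in(0,1/4]$ such that, with $L=L_1+2$,
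$$\mathbb P\big(\|\Lambda_tz_{s+L}-\zeta_j\|\le\epsilon\ \big|\ \mathcal F_s\big)\ge q$$
for all $j$ and $s\ge t$, on the event $\{\eta_t\le\bar\eta,\ \eta_s>(1-\kappa)\eta_t\}$. If $n=m=1$, the basis can be taken as $(a,g),(a,-g)$ with $a,g>0$.

*Proof.* Let $a=r/(3\sqrt n)$. Choose $\xi\in\operatorname{int}\mathcal B$ such that $\|A_c(\theta^*)\xi\|_\infty\le a/4$ and $Z(\theta^*)\xi$ has no zero entry. Let $\varsigma$ be the sign vector of $Z(\theta^*)\xi$. For each $\sigma\in\{\pm1\}^n$, choose a basis $X_\sigma$ of $\mathbb R^n$ inside the box $\{x\mid a\le\sigma_ix_i\le2a\ \forall i\}$. Set $G_\sigma=K'(\theta^*)[\sigma\varsigma^\top]$ and consider the vectors
$$\big(x,\ \pm\tfrac12G_\sigma x\big),\qquad\sigma\in\{\pm1\}^n,\ x\in X_\sigma. \tag{11}$$
If $y$ is orthogonal to all of them, then $y_x=0$ and $y_u^\top G_\sigma=0$ for all $\sigma$. Regularity gives $y=0$. We select the basis from (11), using $\sigma=1$ and $x=a$ in the scalar case.

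It remains to realize a given vector in (11). Fix a small $\epsilon'>0$, and take $\bar\eta$ so small that $\|d_k\|_\infty\le\delta/2$ and $\eta_k\le\bar\eta$ imply $\Delta_k\supseteq\Theta_k$. By Lemma 1 and (2), the event
$$\Theta_{s+L}=\Theta_s,\qquad\|x_{s+L-1}\mp\xi\|\le\epsilon',\qquad\|x_{s+L}-x\|\le\epsilon'$$
has conditional probability at least some $q>0$.

For small $\epsilon'$ and $\bar\eta$, the last LMS increment then has the sign pattern $\pm\sigma\varsigma^\top$. The moduli of its entries exceed a constant that is independent of $\bar\eta$. If $\bar\eta$ is below this constant, every entry is clipped, and
$$\hat\theta_{s+L}=\bar\theta_s\pm\tfrac12\eta_s\sigma\varsigma^\top .$$
Entrywise, this vertex is within $\kappa\eta_t$ of the corresponding vertex of $\Theta_t$. Taylor expansion of $K$ gives
$$\Lambda_tz_{s+L}=\big(x,\pm\tfrac12G_\sigma x\big)+O(\epsilon'+\kappa+\bar\eta).$$
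Choose $\epsilon',\kappa,\bar\eta$ so that the error is at most $\epsilon$. ∎

**Theorem 2.** Let $\theta^*$ be regular. Set $\nu=2$ if $n=m=1$, and $\nu=2p$ otherwise. There is $M^*$ such that, if $\gamma>0$ or $M\ge M^*$, then
$$\mathbb E\eta_t^2\le Ct^{-2\beta}\quad(t\ge1),\qquad\beta=\frac\gamma2+\frac{1-\gamma}{2\nu}.$$
In particular, $\eta_t\to0$ almost surely.

*Proof.* We apply Lemma 3 with a small $\epsilon$ fixed in Part I, and decrease $\bar\eta$ if needed. An *epoch* starts at a time $t$ with $\lambda:=\eta_t\le\bar\eta$. It ends when the side length is first at most $(1-\kappa)\lambda$. Call a sample $s\ge t$ a *hit of type* $(i,j,\pm)$ if
$$\|\Lambda_tz_s-\zeta_j\|\le\epsilon,\qquad\pm d_{s,i}\ge\delta-\epsilon\lambda^2 .$$

**Part I. Hits of $\nu$ suitable types in one window end the epoch.** Let $\bar K=K(\bar\theta_t)$. For a row error $y$, put $\tilde y=(y_x+\bar K^\top y_u,\ \lambda y_u)$. Then
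$$y^\top z=\tilde y^\top\Lambda_tz,\qquad\|y\|\le C\|\tilde y\|/\lambda,\qquad\|\tilde y\|\le C\max_j|\tilde y^\top\zeta_j|. \tag{12}$$
The constants in this part do not depend on $\epsilon$.

If the window contains all $2p$ types, then (3) gives $|\tilde y^\top\zeta_j|\le\epsilon\lambda^2+\epsilon\|\tilde y\|$ for every $j$ and every non-falsified row error. For small $\epsilon$, (12) yields $\|y\|\le C\epsilon\lambda\le\lambda/4$. The side length is then at most $\lambda/2$.

If $n=m=1$, two hits suffice. After normalizing the first coefficient, the types $(1,1,+)$ and $(1,2,-)$ give
$$\tilde y_1+g_1\tilde y_2\le C\epsilon\lambda^2,\qquad-\tilde y_1+g_2\tilde y_2\le C\epsilon\lambda^2,$$
where $g_1,g_2\in[g/(2a),2g/a]$. Adding these gives $y_u\le C\epsilon\lambda$. Since $|\tilde y_2|\le\lambda^2$, they also give $|y_x+\bar Ky_u|\le C\lambda^2$.

The non-falsified parameters thus lie within $C(\epsilon+\lambda)\lambda$ of a ray from $\theta^*$ parallel to $(-\bar K,1)$. Reversing both signs gives the opposite ray. Consider a coordinate in which $(-\bar K,1)$ has the largest modulus. In this coordinate, $\theta^*$ is within $\lambda/2$ of one side of $\Theta_t$. Choose the pair of types whose ray points to that side. The new side length is at most $\lambda/2+C(\epsilon+\lambda)\lambda\le3\lambda/4$.

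**Part II. Length of an epoch.** Suppose that $M_t\ge\nu(L+1)$, and divide time into slots of length $L+1$. By Lemma 3 and Assumption 1, a slot that starts during the epoch produces a hit of a prescribed type with conditional probability at least $c\lambda^2$. Let
$$\ell=\min\big\{\lfloor M_t/(\nu(L+1))\rfloor,\ \lceil\lambda^{-2}\rceil\big\}.$$
Form blocks of $\nu\ell$ slots, with $\ell$ consecutive slots for each required type. A block fits into one window. It therefore ends the epoch with conditional probability at least $c(\ell\lambda^2)^\nu$. Comparison with a geometric distribution shows that the epoch length $\tau$ satisfies
$$\mathbb E[\tau^2\mid\mathcal F_t]^{1/2}\le C\ell^{1-\nu}\lambda^{-2\nu}\le C\big(\lambda^{-2}+M_t^{1-\nu}\lambda^{-2\nu}\big). \tag{13}$$

**Part III. Summation.** Let $M^*=\max\{\nu(L+1),M_{\bar\eta}\}$, with $M_{\bar\eta}$ from Theorem 1. Fix a large $T$. Outside an event of exponentially small probability, $\eta_{\lceil T/2\rceil}\le\bar\eta$. In that case, run consecutive epochs from time $\lceil T/2\rceil$.

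Put $\lambda_T=T^{-\beta}$. Since $2\nu\beta=1+(\nu-1)\gamma$ and $\beta\le1/2$, the bound (13) is at most $CT(\lambda_T/\lambda)^2$ for $\lambda\ge\lambda_T$.

Fix a level $h\ge\lambda_T$. Each interval $(h(1-\kappa)^{-k},h(1-\kappa)^{-k-1}]$, $k\ge0$, contains the initial side length of at most one epoch. By Minkowski's inequality, the time needed to reach level $h$ has $L^2$ norm at most $CT(\lambda_T/h)^2$. Chebyshev's inequality gives
$$\mathbb P(\eta_T>h)\le C(\lambda_T/h)^4+Ce^{-cT}.$$
Integrating $2h\,\mathbb P(\eta_T>h)$ over $[0,\eta_0]$ yields $\mathbb E\eta_T^2\le C\lambda_T^2$. ∎

## IV. Lower bounds

### A. Passive inputs

Recursive least squares and Kalman filters are mentioned in [1] as alternatives to LMS. The following notion covers all such estimates, once they are projected onto $\Theta_t$.

We call a causal, possibly randomized input with $z_t\in\mathcal Z$ *passive* if there are constants $C,L_0$ such that, along every trajectory,
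$$\|u_t-K^*x_t\|\le C\eta_t\|x_t\|\quad\text{for all but at most }L_0\text{ times }t. \tag{14}$$

**Proposition 1.** Fix all design data except $\delta$. There is $\delta_0>0$ such that, for $\delta\le\delta_0$, the MPC input is passive for every causal choice of $\hat\theta_t\in\Theta_t$.

*Proof.* The margin in the proof of Lemma 1 improves as $\delta$ decreases, so $r_0$ can be kept fixed. The inequality in (14) holds when $\|x_t\|\le r_0$, because $K$ is Lipschitz on $\Theta_0$. For any fixed $\eta'>0$, it also holds when $\|x_t\|>r_0$ and $\eta_t>\eta'$, because $\mathcal Z$ is compact.

Let $\mathcal X$ be a sublevel set of $\|x\|_{P_N(\theta^*)}$, with positive level, inside the ball of radius $r_0$. Inequality (9) holds for any point estimate. Once $\eta_t\le\eta'$, its last term is at most $C(\eta'+\delta)$. For small $\eta'$ and $\delta$, the value $V_t$ thus decreases by a fixed amount at each step outside $\mathcal X$. So $\mathcal X$ is reached within a bounded number of steps.

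Inside $\mathcal X$ we have $x_{t+1}=A_c(\theta^*)x_t+O(\eta'+\delta)$. By (8), $\mathcal X$ is invariant for small $\eta'$ and $\delta$. ∎

### B. Limits of the hypercube update

**Theorem 3.** Let $\theta^*$ be regular and the input passive, and let $M$ be arbitrary.

(a) For every $\gamma\in[0,1]$ and $T\ge2$,
$$\sum_{t<T}\mathbb E\eta_t\ge c\sqrt T,\qquad\sum_{t<T}\mathbb E\eta_t^2\ge c\log T .$$

(b) For $\gamma<1$, define
$$\bar\beta=\frac{1+\gamma}4\quad(n=1),\qquad\bar\beta=\min\Big\{\frac{1+\gamma}4,\ \frac{1+(n-1)\gamma}{n+2}\Big\}\quad(n\ge2).$$
For every $b>\bar\beta$, almost surely $\eta_t>t^{-b}$ for infinitely many $t$. No exponent larger than $\bar\beta$ is attained.

*Proof.* By regularity, we can choose $y^*=(-K^{*\top}y_u^*,\,y_u^*)$ with no zero entry and $\|y^*\|_\infty=1$. Then
$$y^{*\top}z_s=y_u^{*\top}(u_s-K^*x_s). \tag{15}$$

**Part I. Proof of (a).** Let $S_t=1+\sum_{s<t}\mathbb E\eta_s$. For small $\lambda>0$, the parameter $\theta^*+\lambda e_1y^{*\top}$ lies in $\Theta_0$. Sample $s$ falsifies it with conditional probability at most $C\lambda|y^{*\top}z_s|$. As long as it has not been falsified, it remains in the hypercube by (1). Hence (14) and (15) give
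$$\mathbb P(\eta_t<\lambda)\le C\lambda S_t.$$
Taking $\lambda$ to be a small multiple of $1/S_t$ yields
$$S_{t+1}-S_t=\mathbb E\eta_t\ge c/S_t. \tag{16}$$
Thus $S_T^2\ge1+2cT$, which proves the first bound. The second follows from
$$\sum_{t<T}\mathbb E\eta_t^2\ge\sum_{t<T}(S_{t+1}-S_t)^2\ge c\sum_{t<T}\frac{S_{t+1}-S_t}{S_t}\ge c\log S_T .$$

**Part II. Informative windows are rare.** Let $\gamma<1$ and $b>\bar\beta$. For large $s$, every window containing $s$ lies in $I_s=[s-M_{2s},s+M_{2s}]$. This interval has length $O(s^\gamma)$ and is contained in $[s/2,2s]$. With a constant $C_1$ fixed in Part III, call sample $s$

- *tight in row $i$* if $|d_{s,i}|>\delta-C_1s^{-b}$;
- *very tight* if $|d_{s,1}|>\delta-C_1s^{-2b}$;
- *critical* if it is very tight and, for every $i\ge2$, some sample in $I_s$ is tight in row $i$;
- *doubly critical* if it is critical and $I_s$ contains another very tight sample.

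These events depend only on the disturbances. Put $\chi=(n-1)\max\{b-\gamma,0\}$. The density bound and a union bound over the positions in $I_s$ give
$$\mathbb P(s\text{ critical})\le Cs^{-2b-\chi},\qquad\mathbb P(s\text{ doubly critical})\le Cs^{\gamma-4b-\chi}.$$

For $n=1$, the condition $b>\bar\beta$ says that $4b-\gamma>1$. For $n\ge2$, it says that
$$\min\{4b-\gamma+\chi,\ 3b+\chi\}=\max\{4b-\gamma,\ (n+2)b-(n-1)\gamma\}>1.$$
By the Borel–Cantelli lemma, almost surely only finitely many samples are doubly critical. For $n\ge2$, taking expectations also shows that
$$\sum_{s\text{ critical}}s^{-b}<\infty\quad\text{almost surely}. \tag{17}$$

**Part III. A chord survives each update.** Consider a trajectory with these properties on which $\eta_t\le t^{-b}$ for all large $t$. We show that $\eta_t$ is bounded away from zero, a contradiction.

Let $\Gamma_t\subset\mathbb R^{n+m}$ be the set of first rows of $\theta^*-\theta$, $\theta\in\Theta_t$. These are nested hypercubes with side lengths $\eta_t$, and almost surely each has $0$ in its interior.

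For large $t$, define a direction $y_t$ as follows. If $W_t$ contains a critical sample $s$, then $s$ is its only very tight sample. In this case, let $y_t$ be the orthogonal projection of $y^*$ onto $z_s^\perp$. By (14) and (15),
$$y_t^\top z_s=0,\qquad\|y_t-y^*\|\le Cs^{-b}. \tag{18}$$
Otherwise, let $y_t=y^*$. We claim that
$$\Gamma_{t-1}\cap\mathbb Ry_t\subseteq\Gamma_t . \tag{19}$$

Let $k\in W_t$. Every $y$ on the chord in (19) satisfies $|y^\top z_k|\le C_1k^{-2b}$, by (14), (15) and (18). Every row error $y$ of a point in $\Theta_{t-1}$ satisfies $|y^\top z_k|\le C_1k^{-b}$. We fix the deterministic constant $C_1$ so that both bounds hold.

Only a very tight sample can therefore cut the chord, and a critical one does not, by (18). It remains to consider a window with a very tight sample that is not critical. Then some row $i\ge2$ has no tight sample in $W_t$, so nothing is falsified in that row. By (1), $\Theta_t=\Theta_{t-1}$. This proves (19).

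**Part IV. The case $n\ge2$.** Let $\varrho_t(y)$ be the largest $\varrho$ with $\pm\varrho y\in\Gamma_t$. By (19), $\varrho_t(y_t)\ge\varrho_{t-1}(y_t)$.

We have $\varrho_t(y)=\min_jh_{t,j}/|y_j|$, where $h_{t,j}$ is the distance from $0$ to the nearer facet of $\Gamma_t$ in coordinate $j$. Since $y^*$ has no zero entry, (18) shows that a switch between $y^*$ and the direction belonging to a critical sample $s$ multiplies $\varrho_t$ by at least $1-Cs^{-b}$. Each critical sample causes two switches, one on entering the window and one on leaving it. By (17), the product of these factors over all large $s$ is positive. Hence $\varrho_t(y_t)$, and with it $\eta_t$, is bounded away from zero.

**Part V. The case $n=1$.** Here $m=1$, and $\Gamma_t$ is a square. If the chord in (19) joins opposite sides, then $\Gamma_t=\Gamma_{t-1}$.

Otherwise, translate and reflect so that $\Gamma_{t-1}=[0,\eta_{t-1}]^2$ and the chord joins $(a_1,0)$ to $(0,a_2)$. Nestedness and (19) force $\Gamma_t=[0,\eta_t]^2$, with $\eta_t\ge\max\{a_1,a_2\}$. The former origin is a point $(h_1,h_2)$ of the chord, so $h_1+h_2\le\eta_t$. Its distances to the two moved sides are therefore at least $h_2$ and $h_1$.

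In both cases, the distance from the origin to the boundary of the square does not decrease. Again $\eta_t$ is bounded away from zero. This proves the almost sure statement in (b).

**Part VI. Moments.** Suppose that $\mathbb E\eta_t^2=O(t^{-2b'})$ with $b'>b>\bar\beta$. By Markov's inequality, the probabilities $\mathbb P(\eta_{2^k}>2^{-(k+1)b})$ are summable. Monotonicity then gives $\eta_t\le t^{-b}$ for all large $t$, almost surely, which we have excluded. ∎

### C. Closed-loop performance

Near the origin, an MPC that knows $\theta^*$ applies $K^*x_t$. We measure the cost of learning by the accumulated input error
$$\mathcal R_T=\sum_{t<T}\mathbb E\|u_t-K^*x_t\|^2 .$$

**Corollary 1.** Consider the scheme with the LMS estimate under the conditions of Theorem 2. Suppose that its input is passive, as is the case for $\delta\le\delta_0$.

(a) If $\gamma=1$, then $ct^{-1/2}\le\mathbb E\eta_t\le Ct^{-1/2}$ and $c\log T\le\mathcal R_T\le C\log T$ for large $t,T$.

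(b) If $\gamma<1$, then
$$1-2\bar\beta\ \le\ \limsup_{T\to\infty}\frac{\log\mathcal R_T}{\log T}\ \le\ 1-2\beta .$$
For scalar plants, both bounds equal $(1-\gamma)/2$.

*Proof.* Passivity gives $\mathcal R_T\le C+C\sum_{t<T}\mathbb E\eta_t^2$.

Conversely, let $\eta_t\le\bar\eta$ and apply (12) to $y^*$. Choose $j$ to maximize $|\tilde y^{*\top}\zeta_j|$. On the event in Lemma 3 with $s=t$, we have $|y^{*\top}z_{t+L}|\ge c\|\tilde y^*\|\ge c\eta_t$. With (15) and Theorem 1, this gives
$$\mathcal R_{T+L}\ge c\sum_{t<T}\mathbb E\eta_t^2-C\ge cT\,\mathbb E\eta_T^2-C.$$
The bounds on $\mathcal R_T$ now follow from Theorems 2 and 3. For $\gamma=1$, Theorem 2 also gives $\mathbb E\eta_t\le Ct^{-1/2}$ and $S_t\le C\sqrt t$. Then (16) gives the lower bound on $\mathbb E\eta_t$. ∎

### D. Discussion

**Remark 1 (Complexity and conservatism).** The linear programs of the hypercube update have a number of constraints proportional to $M_t$. Corollary 1 shows that every $\gamma<1$ turns the logarithmic input error into one with a positive growth exponent. By Theorem 3, neither a longer fixed window nor a better point estimate restores the rate $t^{-1/2}$. The dependence on $n$ arises because a hypercube shrinks only when all rows are cut within one window.

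**Remark 2 (Scope).** The exponents $\beta$ and $\bar\beta$ do not match for $n\ge2$ and $\gamma<1$, and the exact exponent in this case remains open. The lower bounds concern passive inputs and do not cover persistent probing. The convergence results use a tight disturbance bound. Finally, $\mathcal R_T$ compares inputs with the finite-horizon feedback $K^*$, and we make no claim of optimality among all adaptive controllers.

## V. Example

### Model

Let $n=m=1$, $\Theta_0=[0.4,0.6]\times[0.9,1.1]$, $\mathcal Z=[-1,1]^2$ and $x_0=0$, with $d_t$ uniform on $[-0.1,0.1]$. Choose $N=1$, $K_0=0$, $Q=R=1$, $P=2$, $\mathcal P=[-1,1]$ and $\mu=0.4$. Then $\rho_0+c_{\max}\bar d=0.7$, and Assumptions 1 and 2 hold.

The feedback is $K(\theta)=-2AB/(1+2B^2)\in(-0.43,0)$. For any point estimate in $\Theta_0$ we have $|A^*+B^*K(\hat\theta_t)|\le0.6$. By induction, $|x_t|\le0.25$ and the unconstrained minimizer is always feasible. The input is therefore passive. Since $|\partial_BK|<|\partial_AK|$ on $\Theta_0$, every interior parameter is regular.

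### Cost based on the center

Suppose that the LMS estimate is replaced by $\hat\theta_t=\bar\theta_t$. Until the hypercube changes, the input is $u_t=-x_t/3$, and no point of the line $A-B/3=A^*-B^*/3$ is falsified. This line joins two opposite sides of $\Theta_0$ whenever
$$|A^*-B^*/3-1/6|\le1/15 .$$
The condition covers two thirds of the prior set. For these plants, $\eta_t=0.2$ for all $t$, even if all data are kept.

### Cost based on the LMS estimate

With (4), every interior plant is identified. With a sufficiently long fixed window, $\mathbb E\eta_t^2=O(t^{-1/2})$ and $\mathcal R_T=O(\sqrt T)$, and both exponents are exact. With all data, $\mathbb E\eta_t^2$ is of order $1/t$ and $\mathcal R_T$ is of order $\log T$.

## VI. Conclusion

Under tight stochastic disturbances, a rank condition on $B$ and a strict terminal condition, the projected LMS estimate lets the scheme of [1] identify almost every plant without probing, provided that the window is sufficiently long. Among passive inputs, it attains the best possible exponent when all data are kept, and for scalar plants at every window growth exponent $\gamma$. A fixed window limits the exponent to at most $\min\{1/4,1/(n+2)\}$, compared with $1/2$ for the full data.
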